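\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\RO}{\mathsf{RO}}
\newcommand{\Ex}{\mathcal{E}}

\title{Synchronous Coalition-Safe Equilibria with Variable Difficulty\\ and a Dishonest Majority}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that the miners of a proof-of-work ledger can switch their machines on and off at will, and that the protocol must keep adjusting its difficulty. Can following the protocol still be an equilibrium for coalitions? Kiayias and Stouka introduced equilibria with virtual payoffs (EVP) and left this question open. For fixed difficulty and a mining effort chosen in advance, they showed that Fruitchain is an EVP against $n-1$ of $n$ participants for absolute rewards, and against fewer than $n/2$ for relative rewards.

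We give a protocol that adjusts its difficulty, withstands adaptive changes of effort, and needs no honest majority. It uses a random oracle and signatures. As in their theorems, the network is synchronous, all participants stay online, and there are no transaction fees. When the participants have equal and constant hashing capacities, it is an EVP with arbitrarily small error against $n-1$ participants for relative rewards and, in long enough executions, for absolute rewards. The protocol knows neither $n$ nor the capacities. Both guarantees extend to capacities that vary with time, provided that the honest participants keep a prescribed, arbitrarily small fraction of the total and the coalition's capacity is not concentrated in the short gaps between mining phases. The first condition alone makes the ledger consistent and live. Finally, let the emission grow as the power $\beta\in[0,1]$ of the work, and let mining cost a fraction $\phi<1$ of the emission. For rewards minus cost, with constant capacities and long executions, a coalition of relative size $\alpha$ is tolerated whenever $(1-\beta)\alpha\le1-\phi$. Up to the approximation error, this is optimal among protocols that do not know the capacities and share the same emission in proportion to work.
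\end{abstract}

\section{Introduction}

The participants of a blockchain protocol pay for their work in electricity and are compensated by entries in a ledger that they maintain themselves. Such an entry is worth something only if other participants recognize it. Kiayias and Stouka \cite{KS} built an equilibrium notion on this observation. A protocol is an \emph{equilibrium with virtual payoffs} (EVP) if, with overwhelming probability, no deviation makes a coalition noticeably better off in the view of even one outsider.

Their main results \cite[Theorems 7 and 8]{KS} concern the Fruitchain protocol \cite{fruit} with $n$ participants of equal power. It is an EVP against $n-1$ of them for absolute rewards minus cost, if mining is profitable, and against fewer than $n/2$ for relative rewards. Both theorems fix the difficulty, and the coalition commits at the start to the number of queries it will make per round. The authors ask whether some protocol is an EVP when the coalition varies its effort adaptively while the difficulty adjusts.

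These restrictions correspond to known attacks. If the difficulty is computed from the past, a miner can stop working in order to lower it and then return \cite{FKKP,GS}. If rewards are read from a longest chain, a majority can keep everybody else off that chain. Indeed, every equilibrium of the longest-chain game gives a majority miner asymptotically all the blocks \cite{MPT}. In this paper we remove the restrictions together by changing the protocol.

\subsection{Our Results}

\paragraph{Execution model:}
We keep the synchronous model of \cite{KS}, where all participants are activated in every round, and use a signature scheme without a public key infrastructure. Each participant has a hashing \emph{capacity} that may change from round to round and is unknown to the protocol. The coalition decides adaptively how much of its capacity to use.

\paragraph{Difficulty in hindsight:}
Our protocol, \emph{Hindsight}, announces no target before mining. At the end of each epoch the participants agree on the $K$ smallest hash values submitted. The largest of these, $\tau$, is the target of the epoch that has just ended, and $K/\tau$ estimates the work done in it. The $K$ winners share $F(K/\tau)$ coins, where $F$ is an emission curve chosen by the designer. A constant $F$ gives a fixed issuance per unit of time, as Bitcoin intends. A linear $F$ gives a fixed price per query, as in Fruitchain with fixed difficulty.

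The protocol has an accuracy parameter $\delta$, which may be inverse polynomial in the security parameter. If the honest participants hold about a $\delta$ fraction of the capacity or more, the ledger is consistent and live. Apart from transactions, what each of them sends is then bounded independently of $n$ and of the hashing power (Theorem~\ref{thm:ledger}).

\paragraph{EVP analysis:}
For varying capacities that are regular in the sense of Definition~\ref{def:regular}, Hindsight is an EVP with error $O(\delta)$ for relative rewards and, in long enough executions, for absolute rewards. For rewards minus cost we determine the gain of the best deviation up to a small error (Theorems~\ref{thm:rel} and~\ref{thm:abs}).

In the setting of \cite{KS}, where capacities are equal and constant, no regularity assumption is needed for the curves $F(N)=WN^\beta$. The bound for relative rewards rises from less than $n/2$ to $n-1$ (Theorem~\ref{thm:main}). For rewards minus cost the bound depends on $\beta$, and it is optimal among proportional protocols (Theorem~\ref{thm:neg}). See Figure~\ref{fig:overview}.

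\begin{figure}[h]
\centering\small
\begin{tabular}{|l|c|c|c|c|c|}
\hline
 & Difficulty & Effort & AbsR & AbsR-C & RelR\\
\hline
Fruitchain \cite{KS} & fixed & fixed & $n-1$ & $n-1$ & $<n/2$\\
Hindsight, $\beta\ge\phi$ & variable & adaptive & $n-1$ & $n-1$ & $n-1$\\
Hindsight, $\beta<\phi$ & variable & adaptive & $n-1$ & $n(1-\phi)/(1-\beta)$ & $n-1$\\
\hline
\end{tabular}
\caption{\label{fig:overview}Coalition sizes tolerated with equal constant capacities in long executions. The last three columns refer to absolute rewards, absolute rewards minus cost, and relative rewards. The ratio of total cost to total emission is $\phi<1$.}
\end{figure}

These are feasibility results: an epoch lasts on the order of $\kappa/\delta^5$ rounds or more, where $\kappa$ is the security parameter. The membership of the coalition is fixed and there are no transaction fees. An honest participant may stop mining, but it must keep listening and relaying. We give no guarantee to a participant who joins late, a setting in which consensus with a dishonest majority is known to be impossible \cite{PS,STNZT}.

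\subsection{Other Related Work}

Several later works improve on Fruitchain for miners below one half. Colordag \cite{colordag} makes honest play a best response with high probability. Inertial mining \cite{MPT} is an exact equilibrium of the longest-chain game. FairChain \cite{fairchain} matches the asymptotic guarantee of Fruitchain and performs better at practical parameters. The first two obtain sharper notions of equilibrium than ours, which is approximate and does not punish deviations. The authors of \cite{colordag} also observe that paying for every block ever published gives an equilibrium. That rule alone provides neither agreement nor control over the emission.

Bitcoin with variable difficulty was analyzed in \cite{GKL17}. Fairness of Fruitchain-like protocols under varying power was proved by Wang et al.\ \cite{wang} and Fitzi et al.\ \cite{minotaur}. These are the closest results with difficulty adjustment, and they assume an honest majority of the resources.

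Our agreement phase is a version of the Dolev--Strong protocol \cite{DS}. Alternating rounds of relaying and signing, so that non-signers also agree, is an idea of \cite{buterin,CPS}. Ledgers built from such broadcasts appear in \cite{PS} and, for proof of stake, in \cite{bcube}. Andrychowicz and Dziembowski \cite{AD} and Katz, Miller and Shi \cite{KMS} obtained broadcast with a dishonest majority from proofs of work, given a bound on the computing power. Broadcast among unknown participants without resource assumptions is studied in \cite{UP}. Our nested sets of signers play the role of the ranked key sets of \cite{AD}. We obtain them without knowing the computing power, by reading a running order statistic backwards in time.

Bobtail \cite{bobtail} uses several smallest hash values to reduce the variance of block times, and the estimator $K/\tau$ comes from counting distinct elements \cite{BJKST}. Proportional rewards whose total depends on the hash rate are studied in \cite{CPR,happy}, in games where a miner only chooses its hash rate. The inequality $(1-\beta)\alpha\le1-\phi$ is the first-order condition of such a game and is standard for $\beta=0$ \cite{AW}. What we add is a protocol in which this condition excludes every significantly profitable polynomial-time deviation.

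\section{Our Model}

Let $S=\{P_1,\dots,P_n\}$ be the set of participants. A probabilistic polynomial-time (PPT) adversary controls a fixed coalition $T\subsetneq S$, and the other participants are honest. As in \cite{GKL15,KS}, an $r$-admissible environment supplies transactions and runs the protocol for $r$ rounds, activating everybody in each round. A message diffused by an honest participant reaches all honest participants, including its sender, by the start of the next round. The adversary sees it at once, chooses the order of delivery, and may send its own messages to any subset. Messages are not authenticated.

There is a random oracle $\RO$ with values in $\{1,\dots,2^\kappa\}/2^\kappa\subset(0,1]$. An \emph{evaluation} costs $c\ge0$. Only participants make evaluations, and only during the execution. Checking a claimed input--output pair is free, as in \cite{GKL15}. So are the operations of a signature scheme that is existentially unforgeable under chosen-message attacks.

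A \emph{schedule} gives each participant a capacity for each round, which is the largest number of evaluations it can make. The schedule is fixed before the execution, and the adversary may know it. An honest participant learns only its own current capacity. The numbers $n$ and $r$ and all capacities are polynomially bounded in $\kappa$. The model of \cite{KS} is the case where all capacities equal $q$.

\subsection{Rewards, Cost and Utility}

Rewards are credited to public keys. Consider the ledger of an honest $P_j$ at the end of an execution. We write $R^j_{S\setminus T}$ for the amount it credits to the keys of honest participants, $R^j_T$ for the amount it credits to all other keys, and $R^j_S$ for their sum. Let $X$ be the number of evaluations made by the coalition. The utility $U_T^j$ is one of the following:
\begin{itemize}
\item \textbf{Absolute rewards:} $R^j_T$.
\item \textbf{Absolute rewards minus absolute cost:} $R^j_T-cX$.
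\item \textbf{Relative rewards:} $R^j_T/R^j_S$, or $0$ if $R^j_S=0$.
\end{itemize}
Its maximum and minimum over the honest $P_j$ are $U_T^{\max}$ and $U_T^{\min}$.

\subsection{Equilibria against a Dynamic Adversary}

A \emph{dynamic} adversary decides before each evaluation whether to make it, subject only to the coalition's capacity in that round. The benchmark adversary $H_T$ follows the protocol and delivers its messages first. The next definition is that of \cite{KS}, stated for a general schedule.

\begin{definition}
A protocol is an $(\epsilon,\epsilon')$-EVP for $T$ under a schedule if, for every dynamic PPT adversary $\mathcal A$ controlling $T$ and every $r$-admissible environment, with overwhelming probability
\[
U_T^{\max}(\Ex')-U_T^{\min}(\Ex)\le\epsilon\,|U_T^{\min}(\Ex)|+\epsilon'.
\]
Here $\Ex$ and $\Ex'$ are independent executions with $H_T$ and $\mathcal A$ respectively. We call the left side the \emph{gain} of $\mathcal A$. The protocol is a $(t,\epsilon,\epsilon')$-EVP if this holds for every $T$ with $1\le|T|\le t$.
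\end{definition}

\section{The Hindsight Protocol}

Fix $\delta\in(0,1/100]$ and an integer $L$, with $1/\delta$ and $L$ polynomially bounded, and let
\[
K=\lceil\kappa/\delta^3\rceil,\qquad D=\lceil2K/\delta\rceil,\qquad \Lambda=\kappa+4D+1,\qquad L\ge2\Lambda/\delta .
\]
The \emph{emission curve} is an efficiently computable non-decreasing function $F:(0,\infty)\to(0,\infty)$ such that $f(N)=F(N)/N$ is non-increasing. The main examples are $F(N)=WN^\beta$ with $W>0$ and $0\le\beta\le1$.

An epoch has $L$ rounds of \emph{mining} followed by $\Lambda$ rounds of \emph{settlement}, which consists of calibration and agreement. Throughout the paper an execution consists of $E$ whole epochs, so $r=E(L+\Lambda)$.

Each participant generates one key pair and starts from a fixed block $B_0$. A \emph{share} of epoch $e$ is a triple $(pk,ctr,v)$. It is \emph{valid} for a participant whose last block is $B_{e-1}$ if
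\[
\RO(e,B_{e-1},pk,ctr)=v .
\]
We call $e$ the \emph{tag} of this input and $v$ the \emph{value} of the share. Shares are ordered by value, with ties broken lexicographically. In epoch $e$, participant $P_j$ acts as follows.

\paragraph{Mining:}
For $L$ rounds it spends its whole capacity on shares with its own key and fresh random $\kappa$-bit counters. It sends nothing. It makes no evaluations in the other phases.

\paragraph{Calibration:}
The rounds are numbered $l=0,\dots,\kappa+2D$. In round $l$, the \emph{pool} of $P_j$ consists of the valid shares it has received in this phase and the shares it mined whose value is at most $2^{l-\kappa}$. It diffuses the list $Q_j(l)$ of the $K$ smallest shares in the pool, or the whole pool if there are fewer. At the end it sets
\[
\theta_j(s)=\text{the largest value in }Q_j(\kappa+2D-s),\qquad s=0,\dots,2D-1,
\]
taking $0$ for an empty list. Note that later thresholds come from earlier lists.

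\paragraph{Agreement:}
The rounds are numbered $s=0,\dots,2D-1$. A \emph{proposal} $\pi$ consists of a key, a list of at most $K$ shares, a $\kappa$-bit nonce and a batch of transactions. A \emph{$k$-certificate} is a proposal $\pi$ with signatures on $(e,\pi)$ under $k$ distinct keys, including the key of $\pi$. Each signature is accompanied by a valid share bearing the signing key. The certificate is \emph{good} for $P_j$ in round $s$ if these $k$ shares have values at most $\theta_j(s)$.

Participant $P_j$ is \emph{eligible} in round $s$ if it mined a share of value at most $\theta_j(s)$ in this epoch. It attaches its smallest share to its signatures.
\begin{itemize}
\item In round $0$, an eligible $P_j$ forms a proposal from its key, the list $Q_j(\kappa+2D)$, a fresh random nonce, and its input transactions that are not yet in its ledger. It signs the proposal and diffuses the $1$-certificate.
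\item In round $2k-1$, for $1\le k\le D$, it goes through the good $k$-certificates just received. It \emph{accepts} the proposal and diffuses the certificate, unless it has already accepted this proposal or two proposals with this key.
\item In round $2k$, for $1\le k<D$, an eligible $P_j$ goes through the good $k$-certificates just received. It adds its signature and diffuses the $(k+1)$-certificate, unless it has already signed this proposal or two proposals with this key.
\end{itemize}
Finally $P_j$ appends to its ledger the block $B_e$. This is the sorted list of those accepted proposals whose key occurs in no other accepted proposal as the proposer's key.

\paragraph{Rewards:}
If the lists in $B_e$ contain at least $K$ distinct valid shares, the $K$ smallest are the \emph{winners}. Their largest value is the \emph{target} $\tau_e$, and each winner earns $F(K/\tau_e)/K$ for its key. Otherwise the epoch pays nothing.

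\medskip
Figure~\ref{fig:notation} defines the quantities used in our theorems. They are determined by the schedule and the coalition, and are not random. Note that $G\le\bar G\le V$.

\begin{figure}[h]
\centering
\begin{tabular}{|l|l|}
\hline
\multicolumn{2}{|c|}{Notation}\\
\hline
$h_e$, $a_e$ & total capacity of $S\setminus T$ and of $T$ in the mining phase of epoch $e$\\
$b_e$ & total capacity of $T$ in the settlements of epochs $e-1$ (if any) and $e$\\
$N_e=h_e+a_e$ & work in epoch $e$ when everybody follows the protocol\\
$g_e(x)=xf(h_e+x)$ & proportional reward for $x$ evaluations in epoch $e$\\
$V=\sum_eF(N_e)$ & nominal total emission\\
$G=\sum_eg_e(a_e)$ & proportional reward of $T$\\
$C=c\sum_ea_e$ & cost of $T$ when it follows the protocol\\
$\bar G$ & $\max\{G,\ \delta\max_eF(N_e)\}$\\
\hline
\end{tabular}
\caption{\label{fig:notation}Sums and maxima range over $e=1,\dots,E$.}
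\end{figure}

\begin{definition}\label{def:regular}
A schedule is \emph{regular} for $T$ if
\begin{itemize}
\item[(R1)] $h_e\ge3K$ and $h_e\ge\delta(N_e+b_e)$ for every $e$, and
\item[(R2)] $\sum_eb_ef(N_e)\le\delta G$.
\end{itemize}
\end{definition}

One honest evaluation per round already gives $h_e\ge3K$. Condition (R2) holds, for example, if the coalition's capacity varies by at most a factor $\rho$ within any $L+2\Lambda$ consecutive rounds and $L\ge2\rho\Lambda/\delta$. Neither condition restricts how the coalition uses its capacity, or how fast the honest capacity changes.

\begin{theorem}\label{thm:ledger}
Assume (R1). For every dynamic PPT adversary controlling $T$, with overwhelming probability the following hold in every epoch $e$.
\begin{itemize}
\item[(i)] All honest participants append the same block $B_e$.
\item[(ii)] A transaction given to all honest participants before the agreement phase is in one of $B_1,\dots,B_e$.
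\item[(iii)] There are $K$ winners, every honestly mined share of value at most $\tau_e$ is among them, and $(1-\delta)h_e\le K/\tau_e\le(1+\delta)(N_e+b_e)$.
\item[(iv)] Each honest participant diffuses at most $\kappa+2D+1$ lists and $4D$ certificates. Fewer than $3K$ distinct honestly mined shares are diffused in total.
\end{itemize}
\end{theorem}

The participants need not agree on who may sign. Lists are relayed, so the $K$-th smallest value that anybody knows in one round is at most the one that anybody knew a round earlier. In reverse order this says $\theta_i(s)\le\theta_j(s+1)$. A certificate that convinces one participant therefore convinces all of them in the next round, which is what the Dolev--Strong argument needs. The proof is in Appendix~\ref{app:ledger}.

\section{Incentives in the Hindsight Protocol}\label{sec:incentives}

Suppose that the coalition makes $x$ evaluations for epoch $e$. It cannot exclude honest shares, and withholding its own lowers its number of winners without raising their reward. It cannot mine far in advance, because the previous block contains an honest nonce. It cannot make a later epoch easier, because each epoch has its own target. It therefore earns at most about $g_e(x)$, and its only significant choice is $x$. The proofs for this section are in Appendix~\ref{app:incentives}.

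\paragraph{Relative rewards:}
Working less does not increase the coalition's proportional reward and does not decrease that of the others.

\begin{theorem}\label{thm:rel}
For every emission curve and every schedule regular for $T$, Hindsight is a $(0,13\delta)$-EVP for $T$ according to relative rewards.
\end{theorem}

\paragraph{Absolute rewards, with and without cost:}
Once cost is counted, working less can pay. The most it can yield under exactly proportional rewards is
\[
\Gamma=\sum_{e}\ \max_{x\in\{0,\dots,a_e\}}\bigl(g_e(x)-cx\bigr)\;-\;(G-C)\ \ge0 .
\]
For a multiplicative error we also need the coalition's rewards to be concentrated. We ask that $\bar G=G$, that is, that its proportional reward over the whole execution is at least a $\delta$ fraction of the largest emission of a single epoch.

\begin{theorem}\label{thm:abs}
Fix an emission curve and a schedule regular for $T$.
\begin{itemize}
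\item[(i)] If $\bar G=G$, Hindsight is a $(13\delta,0)$-EVP for $T$ according to absolute rewards.
\item[(ii)] For absolute rewards minus absolute cost, every dynamic PPT adversary gains at most $\Gamma+12\delta\bar G$, and some adversary gains at least $\Gamma-7\delta\bar G$, with overwhelming probability.
\item[(iii)] If $\bar G=G$, $\Gamma=0$ and $C\le\phi G$ for some $\phi<1-3\delta$, Hindsight is a $(12\delta/(1-\phi-3\delta),0)$-EVP for $T$ according to absolute rewards minus absolute cost.
\end{itemize}
For $F(N)=WN^\beta$ we have $\Gamma=0$ whenever $(1-\beta)a_e/N_e\le1-c/f(N_e)$ for every $e$.
\end{theorem}

\paragraph{All but one of the participants:}
With constant capacities, a coalition that violates (R1) may be able to break agreement. But it already receives almost the whole emission by following the protocol, so it has little to gain. This gives our main result, in which the parameters of the protocol do not depend on $n$ or $q$.

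\begin{theorem}\label{thm:main}
Let $F(N)=WN^\beta$ with $0\le\beta\le1$, and let each of $n\ge2$ participants have capacity $q\ge1$ in every round. Put $\phi=c/f(nqL)$. Against dynamic adversaries, Hindsight is
\begin{itemize}
\item[(i)] an $(n-1,0,13\delta)$-EVP according to relative rewards;
\item[(ii)] an $(n-1,13\delta,0)$-EVP according to absolute rewards, if $E\ge\delta n$;
\item[(iii)] a $(t,12\delta/(1-\phi-3\delta),0)$-EVP according to absolute rewards minus absolute cost, if $E\ge\delta n$, $\phi<1-3\delta$, $t\le n-1$ and $(1-\beta)t/n\le1-\phi$.
\end{itemize}
In particular, (iii) allows $t=n-1$ whenever $\beta\ge\phi$.
\end{theorem}

\section{Incentives in a Proportional Protocol}

The bound on $t$ in Theorem~\ref{thm:main}(iii) is forced by the emission curve. We show this for protocols that pay in proportion to work when everybody follows them, a requirement close to the second clause of weak fairness in \cite{KS}.

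\begin{definition}
Fix $F$, $E$ and $L$. A protocol whose code does not depend on the schedule is \emph{$\eta$-proportional} if the following holds for all constant capacities $q_1,\dots,q_n$, not all zero, and all $T\subsetneq S$. In the execution with $H_T$, each $P_i$ makes $ELq_i$ evaluations, and with overwhelming probability $|R_T^j-G|\le\eta V$ for every honest $P_j$. Here $V=E\cdot F(L\sum_iq_i)$ and $G=V\sum_{P_i\in T}q_i/\sum_iq_i$.
\end{definition}

Hindsight is $4\delta$-proportional by Lemma~\ref{lem:honest} below.

\begin{theorem}\label{thm:neg}
Take $F$, $n$, $q$ and $\phi\le1$ as in Theorem~\ref{thm:main}, and let $t\le n-1$. Suppose that
\[
\gamma=(1-\beta)t/n-(1-\phi)>0\qquad\text{and}\qquad nq\ge2/\gamma .
\]
If $(1+\eta)\epsilon+\epsilon'/V<3\gamma^2/16-2\eta$, then no $\eta$-proportional protocol is a $(t,\epsilon,\epsilon')$-EVP according to absolute rewards minus absolute cost.
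\end{theorem}

The profitable deviation is to follow the protocol with part of the capacity switched off. The proof is in Appendix~\ref{app:neg}.

\appendix

\section{Chernoff Bounds and Conventions}\label{app:conv}

Let $Z$ be a sum of independent $[0,1]$-valued variables, and let $\bar\mu\ge\mathbb E Z$. Bernstein's inequality gives
\begin{equation}\label{eq:chernoff}
\Pr\bigl[\,|Z-\mathbb EZ|\ge\delta\bar\mu\,\bigr]\le2\exp(-\delta^2\bar\mu/3).
\end{equation}
We also need an adaptive version. Let $Y_1,Y_2,\dots\in[0,M]$ be an adapted sequence, stopped at a bounded stopping time, and let $\mu_i$ be the mean of $Y_i$ given the past. Then
\begin{equation}\label{eq:mart}
\Pr\Bigl[\,\sum_iY_i>(1+\delta)\sum_i\mu_i+z\Bigr]\le\exp(-\delta z/M).
\end{equation}
Indeed, by convexity the conditional mean of $\exp(\delta Y_i/M)$ is at most $1+(\exp(\delta)-1)\mu_i/M\le\exp(\delta(1+\delta)\mu_i/M)$. So $\exp\bigl(\frac\delta M\sum_i(Y_i-(1+\delta)\mu_i)\bigr)$ is a supermartingale, and Markov's inequality applies.

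Each of the following events has negligible probability, and we assume that none occurs.
\begin{itemize}
\item A correct input--output pair of $\RO$ is checked before its input has been evaluated.
\item Two distinct evaluated inputs have the same value.
\item A counter or nonce is drawn twice by honest participants, or appears in somebody else's query or message before its honest owner has diffused it.
\item Two honest keys coincide, or a signature under an honest key is forged.
\end{itemize}
The first three require one of polynomially many guesses of a uniform $\kappa$-bit string to succeed. The last contradicts unforgeability. In view of the first, we may let checks on unevaluated inputs always fail, so that each new value is independent of the past.

We compute probabilities as if values were uniform in $(0,1]$. To justify this, obtain each value by rounding up a uniform real. Our estimates compare polynomially many values with polynomially many thresholds fixed in advance, and rounding changes one of these comparisons only with negligible probability.

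Finally, the two monotonicity assumptions on the emission curve imply that for $\lambda\ge1$
\begin{equation}\label{eq:F}
F(N)\le F(\lambda N)\le\lambda F(N),\qquad f(N)/\lambda\le f(\lambda N)\le f(N).
\end{equation}

\section{Proofs Regarding the Ledger}\label{app:ledger}

Throughout this appendix we assume (R1). The coalition may be empty.

\subsection{Typical Executions}

The \emph{window} of epoch $e$ consists of that epoch and the settlement before it. The coalition's capacity in the window is $\bar a_e=a_e+b_e$. For each $e$, sample two tapes of independent uniform values in advance. The \emph{honest tape} has length $h_e$ and answers the honest evaluations of epoch $e$. The \emph{coalition tape} has length $\bar a_e$ and answers, in order, the coalition's evaluations of new inputs with tag $e$ during the window. All other new inputs receive fresh values. This simulates the random oracle.

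Let $x_e\le\bar a_e$ be the number of entries read from the coalition tape. It counts evaluations regardless of the block in their input, so it includes attempts on several candidates for $B_{e-1}$. An input has only one tag, so
\begin{equation}\label{eq:cost}
\textstyle\sum_ex_e\le X .
\end{equation}

Fix an epoch and drop its index. Let $Z^h(\theta)$ count the values at most $\theta$ on the honest tape. Let $Z^a(x,\theta)$ count them among the first $x$ entries of the coalition tape. Let $\tau^*(x)$ be the $K$-th smallest of the honest values and these $x$ entries together. Thus $u=\tau^*(0)$ is the $K$-th smallest honest value.

\begin{lemma}\label{lem:typical}
With overwhelming probability the following hold for every epoch and every integer $x\in[0,\bar a]$, where $m=h+x$.
\begin{itemize}
\item[(a)] $(1-\delta)m\le K/\tau^*(x)\le(1+\delta)m$.
\item[(b)] $Z^h(\theta)\ge(1-2\delta)h\theta$ for every $\theta\in[\tau^*(x),1]$.
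\item[(c)] $Z^h(u)+Z^a(\bar a,u)<D$ and $Z^h(2u)<3K$.
\item[(d)] If $\bar a>\delta h$, then $Z^a(x,\tau^*(x))\le\frac K{1-\delta}\bigl(\frac xm+\frac{\delta\bar a}{h+\bar a}\bigr)$.
\end{itemize}
\end{lemma}

\begin{proof}
We apply \eqref{eq:chernoff} polynomially many times, always with $\bar\mu\ge\delta K/4$. Each application fails with probability at most $2\exp(-\kappa/12)$. All thresholds are at most $1$ because $h\ge3K$.

(a) Among $m$ values, the expected numbers that are at most $K/((1+\delta)m)$ and at most $K/((1-\delta)m)$ are $K/(1+\delta)$ and $K/(1-\delta)$. So the first number is below $K$ and the second is above $K$.

(b) We have $Z^h(k/h)\ge(1-\delta)k$ for all integers $k\in[\delta K/4,h]$. If $\theta\ge\tau^*(x)$, then (a) and (R1) give $h\theta\ge\delta K/2\ge1/\delta$. Take $k=\lfloor h\theta\rfloor\ge(1-\delta)h\theta$.

(c) By (a), $u\le u_0:=K/((1-\delta)h)$. By (R1), the mean of $Z^h(u_0)+Z^a(\bar a,u_0)$ is at most $K/((1-\delta)\delta)$. The mean of $Z^h(2u_0)$ is $2K/(1-\delta)$. Now use $(1+\delta)/(1-\delta)<3/2$.

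(d) By (a), it suffices to bound $Z^a(x,K/((1-\delta)m))$, whose mean is $Kx/((1-\delta)m)$. Take $\bar\mu=K\bar a/((1-\delta)(h+\bar a))$. This is at least the mean, and at least $\delta K/2$.
\end{proof}

The lemma holds for all $x$ at once, so it holds for the adaptively chosen $x_e$. We write $\tau_e^*=\tau^*(x_e)$. The rest of this appendix is deterministic, given Lemma~\ref{lem:typical} and the conventions of Appendix~\ref{app:conv}.

\subsection{Calibration and Agreement}

Call epoch $e$ \emph{well started} if all honest participants hold the same $B_{e-1}$ and, when $e>1$, this block contains a nonce drawn by an honest participant in epoch $e-1$. The first epoch is well started.

In a well started epoch, validity means the same for everybody, and all $h_e$ honestly mined shares are valid. We call them the \emph{honest shares}. The input of any other valid share was evaluated during the window, since for $e>1$ it contains that nonce. Its value is therefore among the first $x_e$ entries of the coalition tape.

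Say that a list \emph{covers} a share if it contains the share or consists of $K$ smaller shares.

\begin{lemma}\label{lem:cal}
In a well started epoch, let $P_i$ and $P_j$ be honest. For $l\ge\kappa+1$, the list $Q_j(l)$ has $K$ members and covers every honest share. Moreover
\[
\tau_e^*\le\theta_j(s)\le u\quad(0\le s\le2D-1),\qquad\theta_i(s)\le\theta_j(s+1)\quad(0\le s\le2D-2).
\]
\end{lemma}

\begin{proof}
The list $Q_i(l)$ covers the pool of $P_i$ in round $l$, and it is contained in the pool of $P_j$ in round $l+1$. Hence
\begin{equation}\label{eq:cover}
Q_j(l+1)\text{ covers every share in the pool of $P_i$ in round $l$.}
\end{equation}
From round $\kappa$ on, every honest share is in the pool of its owner. This proves the covering claim.

A list that covers $K$ distinct shares of value at most $\theta$ has $K$ members, all of value at most $\theta$. Applied to the $K$ smallest honest shares, this gives $|Q_j(l)|=K$ and $\theta_j(s)\le u$. By \eqref{eq:cover}, the list $Q_i(\kappa+2D-s)$ covers the $K$ members of $Q_j(\kappa+2D-s-1)$, which gives $\theta_i(s)\le\theta_j(s+1)$. Finally, the largest of any $K$ distinct valid shares has value at least $\tau_e^*$.
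\end{proof}

Let $P^*$ be the owner of the smallest honest share. Lemma~\ref{lem:typical}(b) gives $Z^h(\tau_e^*)>0$, so $P^*$ is eligible in every round.

\begin{lemma}\label{lem:agree}
In a well started epoch, all honest participants append the same block, and it contains the proposal of $P^*$. Consequently every epoch is well started.
\end{lemma}

\begin{proof}
Fix a key $pk$. Call a proposal with this key \emph{settled} if every honest participant ends the epoch having accepted either this proposal or two proposals with key $pk$. If two distinct proposals are settled, then every honest participant accepts two.

Suppose that an honest participant signs $\pi$ in round $2k$, where $0\le k<D$. It had not signed $\pi$ before, so by unforgeability its key was not among the $k$ earlier signers. It therefore diffuses a $(k+1)$-certificate that is good for it in round $2k$. By Lemma~\ref{lem:cal}, this certificate is good for everybody in round $2k+1\le2D-1$. So $\pi$ is settled.

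Suppose next that an honest participant accepts $\pi$ in round $2k-1$. The signatures in the certificate come with $k$ distinct valid shares of value at most $u$. By Lemma~\ref{lem:typical}(c) we have $k<D$, so round $2k$ exists. In that round $P^*$ receives the certificate and finds it good. By the end of the round, $P^*$ has signed either $\pi$ or two other proposals with key $pk$. In both cases $\pi$ is settled, by the previous paragraph.

So if some honest participant accepts two proposals with key $pk$, they all accept two. Otherwise they all accept the same proposal, or they all accept none. Hence the blocks coincide.

The proposal of $P^*$ is accepted by everybody in round $1$, and unforgeability excludes a second proposal with its key. It is therefore in $B_e$, together with its nonce, and the next epoch is well started.
\end{proof}

\begin{lemma}\label{lem:winners}
Every epoch has $K$ winners, and $\tau_e^*\le\tau_e\le u$. All honest shares of value at most $\tau_e$ win. At most $Z^a(x_e,\tau_e^*)$ winners are not honest shares.
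\end{lemma}

\begin{proof}
The block contains the list of $P^*$, which has $K$ members and covers every honest share. Adding all honest shares to the valid shares listed in $B_e$ therefore does not change the $K$ smallest. So the winners are the $K$ smallest elements of a set consisting of all honest shares and some of the first $x_e$ entries of the coalition tape. This proves the first two sentences. The number of other winners is $K-Z^h(\tau_e)\le K-Z^h(\tau_e^*)=Z^a(x_e,\tau_e^*)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ledger}}

Parts (i) and (ii) follow from Lemma~\ref{lem:agree}, since $P^*$ proposes all its pending transactions. Part (iii) follows from Lemmas~\ref{lem:winners} and~\ref{lem:typical}(a).

For (iv), one list is sent in each calibration round. By Lemmas~\ref{lem:typical}(c) and~\ref{lem:cal}, the proposals in good certificates have fewer than $D$ different keys. For each key a participant accepts at most two proposals and signs at most two, which gives at most $4D$ certificates.

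An honest share is first diffused by its owner. Let $l_0$ be the least $l\ge0$ with $u\le2^{l-\kappa}$. Up to round $l_0$, owners release only values at most $2^{l_0-\kappa}\le2u$. By \eqref{eq:cover}, every later list covers the $K$ smallest honest shares, so it contains only values at most $u$. The shares attached to honest signatures also have values at most $u$. The claim follows from $Z^h(2u)<3K$. \qed

\section{Proofs Regarding Incentives}\label{app:incentives}

Put $M=\max_eF(N_e)/K$, so that $\bar G/M\ge\delta K$. All bounds on rewards below hold with overwhelming probability, for all honest $P_j$ simultaneously.

\subsection{Rewards with and without Deviation}

\begin{lemma}\label{lem:honest}
Suppose that $N_e\ge3K$ for all $e$. For any $T\subsetneq S$, the execution with $H_T$ satisfies
\[
G-3\delta\bar G\le R_T^j\le G+4\delta\bar G,\qquad0<R_S^j\le(1+\delta)V .
\]
\end{lemma}

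\begin{proof}
All $n$ participants follow the protocol, so Appendix~\ref{app:ledger} applies with the empty coalition. The winners of epoch $e$ are the $K$ smallest of its $N_e$ shares, and $(1-\delta)N_e\le K/\tau_e\le(1+\delta)N_e$. By \eqref{eq:F}, each winner earns between $(1-\delta)F(N_e)/K$ and $(1+\delta)F(N_e)/K$. This gives the bounds on $R_S^j$.

Let $Z_\pm$ be the sum of $F(N_e)/K$ over all epochs $e$ and all shares of $T$ in epoch $e$ whose value is at most $K/((1\pm\delta)N_e)$. Then
\[
(1-\delta)Z_+\le R_T^j\le(1+\delta)Z_- .
\]
Each $Z_\pm$ is a sum of independent variables in $[0,M]$, and its mean is $G/(1\pm\delta)$. Applying \eqref{eq:chernoff} to $Z_\pm/M$ with $\bar\mu=\bar G/((1\pm\delta)M)\ge\delta K/2$ gives
\[
\frac{1-\delta}{1+\delta}\,(G-\delta\bar G)\le R_T^j\le\frac{1+\delta}{1-\delta}\,(G+\delta\bar G).
\]
The claim follows from $G\le\bar G$ and $\delta\le1/100$.
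\end{proof}

\begin{lemma}\label{lem:dev}
If the schedule is regular for $T$, then for every dynamic PPT adversary
\[
R_T^j\le\sum_eg_e(x_e)+8\delta\bar G\le G+9\delta\bar G,\qquad R^j_{S\setminus T}\ge V-G-3\delta V .
\]
\end{lemma}

\begin{proof}
The function $g_e(x)=F(h_e+x)\,x/(h_e+x)$ is non-decreasing, and $f$ is non-increasing. With (R2) this gives
\begin{equation}\label{eq:gsum}
\sum_eg_e(x_e)\le\sum_eg_e(\bar a_e)\le\sum_e(a_e+b_e)f(N_e)\le(1+\delta)G .
\end{equation}
Write $m_e=h_e+x_e$. Lemmas~\ref{lem:winners} and~\ref{lem:typical}(a) give $K/\tau_e\le(1+\delta)m_e$. So a winner of epoch $e$ earns at most $(1+\delta)F(m_e)/K$. Honest shares bear honest keys and contribute nothing to $R_T^j$.

Call epoch $e$ \emph{large} if $\bar a_e>\delta h_e$, and \emph{small} otherwise. This depends only on the schedule.

\emph{Large epochs.} By Lemmas~\ref{lem:winners} and~\ref{lem:typical}(d), the coalition earns at most
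\[
\frac{1+\delta}{1-\delta}\,F(m_e)\Bigl(\frac{x_e}{m_e}+\frac{\delta\bar a_e}{h_e+\bar a_e}\Bigr)\le\frac{1+\delta}{1-\delta}\bigl(g_e(x_e)+\delta g_e(\bar a_e)\bigr).
\]

\emph{Small epochs.} Here the coalition may expect too few winners for concentration within one epoch, so we treat these epochs together. We have $m_e\le(1+\delta)h_e$. Thus a winner earns at most $(1+\delta)^2F(h_e)/K$, and its value is at most $u\le K/((1-\delta)h_e)$.

List chronologically the entries read from the coalition tapes of small epochs. If the $i$-th belongs to epoch $e$ and has value $v$, put
\[
Y_i=\frac{F(h_e)}K\cdot\mathbf 1\Bigl[v\le\frac K{(1-\delta)h_e}\Bigr]\in[0,M].
\]
The coalition earns at most $(1+\delta)^2\sum_iY_i$ in the small epochs. It decides to read an entry before seeing it, so the conditional mean of $Y_i$ is $f(h_e)/(1-\delta)$. By \eqref{eq:F}, $x_ef(h_e)\le(1+\delta)g_e(x_e)$. Now apply \eqref{eq:mart} with $z=\delta\bar G$. Except with probability $\exp(-\delta^3K)\le\exp(-\kappa)$, the earnings in the small epochs are at most
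\[
\frac{(1+\delta)^4}{1-\delta}\sum_{e\text{ small}}g_e(x_e)+(1+\delta)^2\delta\bar G .
\]

\emph{Total.} For $\delta\le1/100$ we have $(1+\delta)^4/(1-\delta)\le1+5.12\,\delta$, and both $(1+\delta)/(1-\delta)$ and $(1+\delta)^2$ are at most $1.03$. Adding the two cases and using \eqref{eq:gsum},
\[
R_T^j-\sum_eg_e(x_e)\le(5.12\cdot1.01+1.03\cdot1.01+1.03)\,\delta\bar G\le8\delta\bar G .
\]
The bound $G+9\delta\bar G$ then follows from \eqref{eq:gsum}.

\emph{Honest rewards.} By Lemmas~\ref{lem:winners} and~\ref{lem:typical}(b), at least $(1-2\delta)h_e\tau_e$ honest shares win in epoch $e$. Each earns $F(K/\tau_e)/K=f(K/\tau_e)/\tau_e$. By \eqref{eq:F}, together they earn at least
\[
(1-2\delta)h_ef(K/\tau_e)\ge\frac{1-2\delta}{1+\delta}\,h_ef(m_e)\ge(1-3\delta)\,h_ef(h_e+\bar a_e).
\]
Moreover $h_ef(h_e+\bar a_e)=F(h_e+\bar a_e)-g_e(\bar a_e)\ge F(N_e)-g_e(\bar a_e)$. Summing and using \eqref{eq:gsum}, we obtain $R^j_{S\setminus T}\ge(1-3\delta)(V-(1+\delta)G)\ge V-G-3\delta V$.
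\end{proof}

\subsection{Proof of Theorem \ref{thm:rel}}

Put $y=G+9\delta V$. In $\Ex'$, Lemma~\ref{lem:dev} gives $R_T^j\le y$ and $y+R^j_{S\setminus T}\ge V$. Hence
\[
U_T^j(\Ex')\le\frac y{y+R^j_{S\setminus T}}\le\frac GV+9\delta .
\]
In $\Ex$, Lemma~\ref{lem:honest} gives
\[
U_T^j(\Ex)\ge\frac{G-3\delta V}{(1+\delta)V}\ge\frac GV-4\delta .
\]
The gain is at most $13\delta$. \qed

\subsection{Proof of Theorem \ref{thm:abs}}

(i) The two lemmas give $U_T^{\max}(\Ex')\le(1+9\delta)G$ and $U_T^{\min}(\Ex)\ge(1-3\delta)G$. For $\delta\le1/100$ we have $1+9\delta\le(1+13\delta)(1-3\delta)$.

(ii) If $a_e<x_e\le\bar a_e$, then $g_e(x_e)-cx_e\le g_e(a_e)-ca_e+b_ef(N_e)$. So in every epoch
\[
g_e(x_e)-cx_e\le\max_{x\in\{0,\dots,a_e\}}\bigl(g_e(x)-cx\bigr)+b_ef(N_e).
\]
Summing, and using Lemma~\ref{lem:dev}, \eqref{eq:cost} and (R2), we get $U_T^{\max}(\Ex')\le G-C+\Gamma+9\delta\bar G$. Lemma~\ref{lem:honest} gives
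\begin{equation}\label{eq:base}
G-C-3\delta\bar G\le U_T^{\min}(\Ex)\le G-C+4\delta\bar G ,
\end{equation}
and the upper bound on the gain follows.

For the lower bound, let the coalition act as $H_T$ under a smaller schedule, in which each $a_e$ is replaced by a maximizer in the definition of $\Gamma$. Lemma~\ref{lem:honest} applies to this schedule because $h_e\ge3K$, and $\bar G$ does not increase. The coalition's utility is therefore at least $G-C+\Gamma-3\delta\bar G$. Compare this with \eqref{eq:base}.

(iii) The gain is at most $12\delta G$ by (ii), and $U_T^{\min}(\Ex)\ge(1-\phi-3\delta)G$ by \eqref{eq:base}.

Finally, for $F(N)=WN^\beta$,
\[
g_e'(x)=f(h_e+x)\Bigl(1-(1-\beta)\frac x{h_e+x}\Bigr).
\]
This is a product of two non-negative non-increasing functions. The stated condition says that $g_e'(a_e)\ge c$. Then $g_e(x)-cx$ is non-decreasing on $[0,a_e]$, and $\Gamma=0$. \qed

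\subsection{Proof of Theorem \ref{thm:main}}

Fix a non-empty coalition $T$ and put $\alpha=|T|/n$, $N=nqL$ and $a=\alpha N$. Then
\[
V=E\cdot F(N),\qquad G=\alpha V=Eaf(N),\qquad C=\phi G .
\]
Also $h_e\ge L\ge3K$ and $b_e\le2\Lambda q|T|\le\delta a$, so (R2) holds. If $E\ge\delta n$, then $\bar G=G$.

If $\alpha\le1-2\delta$, then $h_e\ge2\delta N\ge\delta(N+b_e)$. The schedule is regular, and Theorems~\ref{thm:rel} and~\ref{thm:abs} give all three claims.

Now let $\alpha>1-2\delta$, which implies $\bar G=G$. Lemma~\ref{lem:honest} still applies to $\Ex$ and gives
\[
R_T^j(\Ex)\ge(1-3\delta)G\ge(1-5\delta)V .
\]
The relative rewards in $\Ex$ are thus at least $(1-5\delta)/(1+\delta)\ge1-6\delta$. Relative rewards never exceed $1$, which proves (i).

For (ii) and (iii) we bound the total emission in $\Ex'$ without using agreement. For each $e$, use a single tape to answer all evaluations of new inputs with tag $e$, whoever makes them and whenever they are made. Let $m_e$ now denote the number of entries read, so that $\sum_em_e\le E(N-a)+X$. As in Lemma~\ref{lem:typical}(a), with overwhelming probability, for every $m$ between $K$ and the total capacity of the execution, the $K$-th smallest of the first $m$ entries exceeds $K/((1+\delta)m)$.

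In any honest view, epoch $e$ either pays nothing or has $K$ winners whose values are among these $m_e$ entries. In the second case it pays at most $(1+\delta)F(m_e)$. The function $F$ is concave, so it lies below its tangent $m\mapsto F(N)+\beta f(N)(m-N)$, and this tangent is non-negative for $m\ge0$. Therefore
\[
R_T^j(\Ex')\le(1+\delta)V',\qquad\text{where }V'=V+\beta f(N)(X-Ea).
\]
Since $0\le X\le Eq|T|(L+\Lambda)\le(1+\delta)Ea$, we have $V'\le(1+\delta)V$. It follows that
\[
R_T^j(\Ex')\le V'+2\delta V\le(1+3\delta)V\le(1+13\delta)(1-5\delta)V ,
\]
which proves (ii).

For (iii), use $c=\phi f(N)$ to write
\[
R_T^j(\Ex')-cX\le V-C+(\beta-\phi)f(N)(X-Ea)+2\delta V .
\]
The hypothesis $(1-\beta)\alpha\le1-\phi$ gives $\phi\le\beta+(1-\beta)(1-\alpha)\le\beta+2\delta$. So $-2\delta\le\beta-\phi\le1$, while $-Ea\le X-Ea\le\delta Ea$. Hence $(\beta-\phi)f(N)(X-Ea)\le2\delta V$, and $U_T^{\max}(\Ex')\le V-C+4\delta V$.

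On the other hand, $U_T^{\min}(\Ex)\ge V-C-5\delta V$. The gain is at most $9\delta V\le12\delta G$. Together with $U_T^{\min}(\Ex)\ge(1-\phi-3\delta)G$, this proves (iii). \qed

\subsection{Proof of Theorem \ref{thm:neg}}\label{app:neg}

Take $|T|=t$ and $\alpha=t/n$. Since $\phi\le1$, we have $\gamma\le\alpha$. Let $d$ be a multiple of $1/(nq)$ nearest to $\gamma/2$. Then $|d-\gamma/2|\le\gamma/4$, so $0<d<\alpha$.

The adversary lowers the coalition's capacity by $dnq$ evaluations per round and otherwise acts as $H_T$. The code of the protocol does not depend on the schedule, so this is the execution with $H_T$ under the smaller schedule. Its nominal emission is $(1-d)^\beta V\le V$, and the coalition does a fraction $(\alpha-d)/(1-d)$ of the work. By proportionality, with overwhelming probability,
\[
U_T^{\max}(\Ex')\ge\bigl((\alpha-d)\bigl((1-d)^{\beta-1}-\phi\bigr)-\eta\bigr)V,\qquad
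\bigl|U_T^{\min}(\Ex)-\alpha(1-\phi)V\bigr|\le\eta V .
\]
Convexity gives $(1-d)^{\beta-1}\ge1+(1-\beta)d$. So the gain divided by $V$ is at least
\[
\gamma d-(1-\beta)d^2-2\eta\ \ge\ \frac{\gamma^2}4-\Bigl(d-\frac\gamma2\Bigr)^2-2\eta\ \ge\ \frac{3\gamma^2}{16}-2\eta .
\]
Since $|U_T^{\min}(\Ex)|\le(1+\eta)V$, the EVP inequality fails with overwhelming probability. \qed

\end{document}
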